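\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\begin{document}

\title{\bf A short proof of the Gaussian limit for the ranked set estimator of the mean past lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean past lifetime (MPL) is the expected age of an event that is known to have happened by time $t$. Zamanzade, Asadi, Parvardeh and Zamanzade proved that its empirical estimator under ranked set sampling (RSS) has a Gaussian process as its limit. This note gives a short proof that assumes no functional limit theorem. A single inequality bounds the sampling error by a Brownian motion run on the clock of the empirical distribution function. Continuity of Brownian paths then reduces the theorem to the multivariate central limit theorem. The same inequality gives strong uniform consistency. The limiting variance and the advantage over simple random sampling (SRS) are read off from one bounded random variable. The population distribution may have atoms, and the ranking may be imperfect.
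\end{abstract}

\section{Introduction}\label{Sec1}

Let $X\geq 0$ have cumulative distribution function (CDF) $F$. Its MPL is defined, at the times $t$ with $F(t)>0$, by
\[
K(t)=\E(t-X\mid X\leq t)=\frac{1}{F(t)}\int_0^t F(x)\,dx .
\]
For estimation of $K$ under SRS, see \cite{Asadi} and \cite{Parvardeh}.

In the RSS design of \cite{McIntyre}, sets of $k$ units are ranked by judgement, and one unit of each set is measured. A cycle supplies one measurement of each rank. After $m$ cycles there are $n=mk$ independent observations $X_{[r]j}$, $1\le r\le k$, $1\le j\le m$, where $X_{[r]j}$ has CDF $F_{[r]}$. The ranking is called \textit{consistent} if
\begin{equation}\label{cons}
F=\frac1k\sum_{r=1}^k F_{[r]} .
\end{equation}
Nothing else about the ranking is assumed here.

\cite{ZAPZ} introduced the RSS estimator of $K$. Their main result is its weak convergence to a Gaussian process, and they also proved its consistency and its efficiency relative to SRS. Their proof writes the error in terms of empirical processes and then quotes the theorem of \cite{Donsker} for each rank. \cite{HW} follow this pattern for the mean residual life, and \cite{DZ} follow it for CDF estimation in RSS. The hard step, control of the error uniformly in $t$, is thus left inside the quoted theorem. In the proof below this step takes a few lines and is carried out in full.

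The devices used are classical. Gaussian symmetrization of empirical processes is developed in \cite{GZ84}. The closest precedent is \cite{GZ91}, who obtain uniform Donsker theorems by conditioning on the sample and bounding the resulting Gaussian process. \cite{MZ} use symmetrization for real observations with unequal distributions. That a multiplier process on the line is a time-changed partial sum process is familiar from work on hybrid processes; see \cite{Horvath}. Identity (\ref{id}) below is the one used by \cite{ZAPZ} and, for residual life, by \cite{HW}. The contribution of this note is the short argument assembled from these ideas.

Section \ref{Sec2} proves consistency and the Gaussian limit. Section \ref{Sec3} compares RSS with SRS, and the present proof with earlier ones. Section \ref{Sec4} concludes.

\section{The estimator and its limit}\label{Sec2}

List the observations as $X_1,\ldots,X_n$. Put
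\[
F_n(t)=\frac1n\sum_{i=1}^n\I(X_i\le t),\qquad
K_{RSS}(t)=\frac{1}{F_n(t)}\int_0^tF_n(x)\,dx,\qquad
\alpha_n=\sqrt n\,(F_n-F),
\]
with $K_{RSS}(t)=0$ if $F_n(t)=0$. By (\ref{cons}), $\E F_n=F$.

Fix any $0<\tau<T<\infty$ such that $K$ is defined on $[\tau,T]$, that is, $F(\tau)>0$. Write $\|\cdot\|$ and $\|\cdot\|_\tau$ for the supremum norms on $[0,T]$ and $[\tau,T]$. All paths below are right-continuous with left limits, so these suprema may be taken over a countable set. The space $D([\tau,T])$ carries the Skorokhod distance, which is at most the uniform distance.

Three standard facts will be used (see \citealp{Billingsley}).
\begin{enumerate}
\item[(a)] The central limit theorem holds for independent, identically distributed, bounded random vectors.
\item[(b)] Brownian motion $W$ on $[0,1]$ has continuous paths, and $\E\sup|W|^4<\infty$.
\item[(c)] Random elements $\xi_n$ of a metric space converge in law to $\xi$ if and only if $\E\phi(\xi_n)\to\E\phi(\xi)$ for every $1$-Lipschitz function $\phi$ with $|\phi|\le1$.
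\end{enumerate}

Define a linear map $L:D([0,T])\to D([\tau,T])$ by
\[
Lh(t)=\frac{1}{F(t)}\left(\int_0^t h(x)\,dx-K(t)h(t)\right).
\]
Since $0\le K(t)\le T$, we have $\|Lh\|_\tau\le C\|h\|$ with $C=2T/F(\tau)$. Also $LF=0$ and $LF_n=(F_n/F)(K_{RSS}-K)$. Hence, whenever $F_n(\tau)>0$,
\begin{equation}\label{id}
K_{RSS}-K=\frac{F}{F_n}\,L(F_n-F)\quad\text{on }[\tau,T].
\end{equation}

We also need to round time to a finite set. For an integer $q\ge1$, the function $\lfloor qF\rfloor$ is nondecreasing and right-continuous. Its level sets therefore cut $[0,T]$ into at most $q+1$ intervals, each containing its left endpoint. Let $t_q$ be the left endpoint of the interval containing $t$, and put $R_qh(t)=h(t_q)$. Whether or not $F$ has atoms,
\begin{equation}\label{round}
t_q\le t,\qquad 0\le F(t)-F(t_q)<1/q .
\end{equation}

The following inequality is the only estimate on the sample that is needed.

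\begin{lemma}\label{lem}
Let $W$ be a Brownian motion independent of the sample, and let $N(h)$ be either $\|h\|$ or $\|h-R_qh\|$. Then for $p\ge1$,
\[
\E\,N(\alpha_n)^p\le(2\pi)^{p/2}\,\E\,N(W\circ F_n)^p .
\]
\end{lemma}

\begin{proof}
Put $Y_i(t)=n^{-1/2}\I(X_i\le t)$. Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $g_i$ be independent standard normal variables, independent of both. Since $\E|g_i|=\sqrt{2/\pi}$ and $\E F_n=F$,
\[
\sqrt{2/\pi}\;\alpha_n=\E\Big[\sum_i|g_i|(Y_i-Y_i')\,\Big|\,X_1,\ldots,X_n\Big].
\]
The differences $Y_i-Y_i'$ are independent and symmetric, so replacing $|g_i|$ by $g_i$ does not change the law of the sum. Jensen's inequality and the triangle inequality give
\[
(2/\pi)^{p/2}\,\E\,N(\alpha_n)^p\le\E\,N\Big(\sum_i g_i(Y_i-Y_i')\Big)^p\le2^p\,\E\,N\Big(\sum_i g_iY_i\Big)^p .
\]
Given the sample, $\sum_i g_iY_i$ is a centered Gaussian process with covariance $\sum_iY_i(s)Y_i(t)=F_n(s)\wedge F_n(t)$. So it has the same law as $W\circ F_n$.
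\end{proof}

Consistency follows at once.

\begin{theorem}\label{th1}
Assume (\ref{cons}). If $k$ is fixed and $m\to\infty$, then almost surely $\|F_n-F\|\to0$ and $\|K_{RSS}-K\|_\tau\to0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem} gives $\E\|F_n-F\|^4\le4\pi^2n^{-2}\,\E\sup|W|^4$. This is summable in $m$, so $\|F_n-F\|\to0$ almost surely. In particular $F_n(\tau)\to F(\tau)>0$, and (\ref{id}) yields $\|K_{RSS}-K\|_\tau\le C\|F_n-F\|/F_n(\tau)\to0$.
\end{proof}

To describe the limit, let $B_1,\ldots,B_k$ be independent standard Brownian bridges, and put $\B_{[r]}=B_r\circ F_{[r]}$. Then $\B_{[r]}$ has covariance $F_{[r]}(s\wedge t)-F_{[r]}(s)F_{[r]}(t)$, which is also the covariance of $\I(X_{[r]1}\le\cdot\,)$. Let $K_{[r]}(t)$ and $\sigma^2_{[r]}(t)$ be the conditional mean and variance of $t-X_{[r]1}$ given $X_{[r]1}\le t$. Both are set to $0$ if $F_{[r]}(t)=0$. The next statement is Theorem 2 of \cite{ZAPZ}.

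\begin{theorem}\label{th2}
Assume (\ref{cons}). If $k$ is fixed and $m\to\infty$, then $\sqrt n\,(K_{RSS}-K)$ converges in law in $D([\tau,T])$ to the centered Gaussian process
\[
Z(t)=\frac{1}{\sqrt k\,F(t)}\sum_{r=1}^k\left(\int_0^t\B_{[r]}(x)\,dx-K(t)\B_{[r]}(t)\right),
\]
whose variance is
\[
\sigma^2_{RSS}(t)=\frac{1}{kF^2(t)}\sum_{r=1}^k\Big(\sigma^2_{[r]}(t)F_{[r]}(t)+F_{[r]}(t)\big(1-F_{[r]}(t)\big)\big[K_{[r]}(t)-K(t)\big]^2\Big).
\]
\end{theorem}

\begin{proof}
Put $\B=k^{-1/2}\sum_r\B_{[r]}$, so that $Z=L\B$.

\textit{The rounded processes converge.} The process $\alpha_n$ is $m^{-1/2}$ times a sum of $m$ independent, identically distributed, bounded, centered processes, one for each cycle. Each has the covariance of $\B$. For fixed $q$, $LR_qh$ is a linear function of at most $q+1$ values of $h$. So $LR_q\alpha_n\to LR_q\B$ in law, by (a).

\textit{Rounding changes little.} Let $w$ be the modulus of continuity of $W$ on $[0,1]$. By (\ref{round}), $|F_n(t)-F_n(t_q)|\le1/q+2\|F_n-F\|$. Lemma \ref{lem} with $p=1$ therefore gives
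\[
\E\|\alpha_n-R_q\alpha_n\|\le\sqrt{2\pi}\,\Big(\E w(2/q)+\E w(1)\,\mathbb P\big(2\|F_n-F\|>1/q\big)\Big),
\]
and the last probability tends to $0$ by Theorem \ref{th1}. For the limit process, (\ref{cons}) and (\ref{round}) give $0\le F_{[r]}(t)-F_{[r]}(t_q)\le k/q$. Since the bridges are uniformly continuous, $\|\B-R_q\B\|\to0$ almost surely as $q\to\infty$. In particular $Z$ is centered Gaussian, being the limit of the centered Gaussian processes $LR_q\B$.

\textit{Passing to the limit.} For $\phi$ as in (c) and every $q$, the two steps above show that
\[
\limsup_{m\to\infty}|\E\phi(L\alpha_n)-\E\phi(Z)|\le C\sqrt{2\pi}\,\E w(2/q)+\E\min\{2,\,C\|\B-R_q\B\|\}.
\]
The right side tends to $0$ as $q\to\infty$, by (b) and dominated convergence. Thus $L\alpha_n\to Z$ in law. By (\ref{id}), with probability tending to one,
\[
\|\sqrt n\,(K_{RSS}-K)-L\alpha_n\|_\tau\le C\|\alpha_n\|\,\|F_n-F\|/F_n(\tau).
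\]
This tends to $0$ in probability, by Theorem \ref{th1} and because $\E\|\alpha_n\|$ is bounded by Lemma \ref{lem}. So $\sqrt n\,(K_{RSS}-K)\to Z$ in law as well.

\textit{The variance.} For $x\ge0$, the map $L$ sends $\I(x\le\cdot\,)$ to $t\mapsto\psi_t(x)/F(t)$, where
\[
\psi_t(x)=(t-x-K(t))\,\I(x\le t).
\]
By Fubini's theorem, the variance of $Lh(t)$ for a random $h$ depends only on the covariance of $h$. We may therefore replace $\B_{[r]}$ by $\I(X_{[r]1}\le\cdot\,)$, which gives
\begin{equation}\label{var}
\V Z(t)=\frac{1}{kF^2(t)}\sum_{r=1}^k\V\psi_t(X_{[r]1}).
\end{equation}
Given $X_{[r]1}\le t$, the variable $\psi_t(X_{[r]1})$ has mean $K_{[r]}(t)-K(t)$ and variance $\sigma^2_{[r]}(t)$. Otherwise it is $0$. The law of total variance now turns (\ref{var}) into the stated formula.
\end{proof}

\section{Comparisons}\label{Sec3}

\subsection{Comparison with simple random sampling}

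SRS is the case $k=1$. Since $\E\psi_t(X)=0$, formula (\ref{var}) gives its limiting variance as
\[
\sigma^2_{SRS}(t)=\frac{\E\psi_t(X)^2}{F^2(t)}=\frac{\V(t-X\mid X\le t)}{F(t)} .
\]
The efficiency theorem of \cite{ZAPZ} then needs no further calculation.

\begin{theorem}\label{th3}
Assume (\ref{cons}). If $F(t)>0$, then
\[
\sigma^2_{SRS}(t)-\sigma^2_{RSS}(t)=\frac{1}{kF^2(t)}\sum_{r=1}^kF_{[r]}^2(t)\big[K_{[r]}(t)-K(t)\big]^2\ge0 .
\]
So the asymptotic relative efficiency $\sigma^2_{SRS}(t)/\sigma^2_{RSS}(t)$, whenever defined, is at least one.
\end{theorem}

\begin{proof}
By (\ref{cons}), $\E\psi_t(X)^2=k^{-1}\sum_r\E\psi_t(X_{[r]1})^2$. Subtract (\ref{var}) from $\sigma^2_{SRS}(t)$, and use $\E\psi_t(X_{[r]1})=F_{[r]}(t)[K_{[r]}(t)-K(t)]$.
\end{proof}

\subsection{Comparison with earlier proofs}

The proofs in \cite{ZAPZ} rest on three uniform limit theorems: Donsker's theorem, the Glivenko--Cantelli theorem and the SRS consistency theorem of \cite{Parvardeh}. Quoting the functional delta method would shorten their algebra, but it would still require Donsker's theorem as input.

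That input takes real work. The treatment in \cite{Billingsley} combines moment bounds for increments with a tightness criterion in $D$, which itself rests on a maximal inequality. The simplified proof of \cite{Marckert} corrects a Poisson random walk and appeals to the invariance principle for random walks. Both treat uniform observations. For RSS one must then change time separately in each rank and recombine the ranks.

Here Lemma \ref{lem} replaces all three theorems, and it applies directly to the pooled sample. There is no chaining, tightness criterion, Poissonization or reduction to uniform observations. The only regularity used is that of Brownian paths, which already enter the definition of $Z$. Formula (\ref{var}) also removes the double integrals from the variance calculation and the conditional moment identities from the efficiency proof.

\section{Conclusion}\label{Sec4}

Strong uniform consistency, the Gaussian limit and the efficiency inequality for the RSS estimator of the MPL have been proved under consistent ranking alone, for an arbitrary lifetime distribution. The proof works because the empirical process, once given Gaussian weights, is exactly a Brownian motion evaluated at $F_n$. Neither the set size nor the ranking mechanism enters that comparison.

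\end{document}
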